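# Hasty Congregational Gradient Descent Converges Almost Surely at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hasty Congregational Gradient Descent (HCGD) algorithm of Blackmore, Williamson and Mareels runs several copies of online gradient descent and restarts those that stall, sparing the best. We prove that, with probability one, its output enters a prescribed sublevel set of the cost and stays there, and that the time this takes has a geometric tail. The bounds are explicit and dimension free, the inputs may be deterministic, and the number of local minima is unrestricted. We also prove a lower bound for all randomised online first order algorithms. HCGD matches it up to a logarithmic factor, which disappears if the minimum cost is near zero or the cost estimate is bias corrected.

## I. INTRODUCTION

An online learner sees its cost function only through a stream of instantaneous costs. Stepwise Gradient Descent (SGD) on that stream may settle at a poor local minimum, and random restarts are the usual remedy. In the online setting one must then decide, from inexact estimates, when to abandon a descent and which descent to keep.

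Congregational Gradient Descent (CGD) [2] makes these decisions at fixed intervals. The HCGD algorithm of Blackmore, Williamson and Mareels [3] restarts any of its $N$ members, other than the best, whose gradient estimate has fallen below a threshold $\gamma$. The main result of [3], Theorem 4, concerns the time $\hat k$ after which the output remains near the global minimiser. Its lower bound on $\Pr\{\hat k\le k\}$ stays below one as $k\to\infty$, and the admissible step sizes are not quantified. The proof of its bound on $\mathbb E\hat k$ ends with an acknowledged gap: the lifetime of a member started near a basin boundary is not controlled.

Later work takes other routes. György and Kocsis [6] allocate exact function evaluations among a growing number of local searches. Dong and Tong [5] couple gradient descent to Langevin dynamics, with exact or minibatch gradients and constants that can be exponential in the dimension. Kontoyiannis and Meyn [9] give low temperature approximations for restarted Langevin exploration followed by exact gradient flow. The last two papers need no favourable initial distribution, so their setting differs from ours. For the local problem of finding a small gradient, gradient descent is optimal [4], even against parallel queries [14]. We know of no matching lower bound for the global problem in terms of the probability of a successful start.

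Here we determine the complexity of that problem. Let $w$ be the number of steps over which the inputs average out, $L$ the smoothness constant, $\Delta$ the initial excess cost, and $\sigma\le\frac12$ the probability of a successful start. The optimal time to converge with probability $1-\delta$ is of order

$$\frac{wL\Delta}{\gamma^2}\left(1+\frac{\log(1/\delta)}{N\sigma}\right).\tag{1}$$

Multiplying the cost of one descent by the number of restarts is a classical idea. The work lies in justifying it for the online restart rule, and in showing that no other method avoids the product.

The results are stated in Section IV, and the upper bound is proved in Section V. Section VI separates HCGD from CGD with the best epoch length. Section VII proves the lower bound.

## II. NOTATION AND AVERAGING THEORY

For inputs $(x_k)$, write $\phi_k=\phi(\cdot,x_k):\mathbb R^m\to\mathbb R$ for the instantaneous cost and $J$ for its long run average. Suppose $J^*=\inf J$ is finite, and put

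$$g_k=\nabla\phi_k,\quad g=\nabla J,\quad h=J-J^*,\quad S_r=\{h\le r\},\quad F_r=\{\|g\|\le r\}.$$

Fix a flatness $\gamma>0$, an accuracy $\varepsilon>0$ and a margin $\eta\in(0,\frac12]$. Let

$$\theta=10^{-4}\eta,\qquad G=\|g\|+\gamma,\qquad V=h+\varepsilon .$$

**Definition 1:** An *$\eta$-path* is a Lipschitz curve $y$ with $\|\dot y+g(y)\|\le\eta\|g(y)\|$ almost everywhere. A point is *good* if no $\eta$-path starting from it meets $F_{(1+\eta)\gamma}\setminus S_\varepsilon$.

The cost is nonincreasing along $\eta$-paths. The good points form a robust version of the effective basin of attraction in [3].

A single descent starts at a time $k_0$ with $\Phi_{k_0}=0$ and $\Gamma_{k_0}=0$, and follows

$$a_{k+1}=a_k-\mu g_k(a_k),\quad \Phi_{k+1}=(1-\alpha)\Phi_k+\alpha\phi_k(a_k),\quad \Gamma_{k+1}=(1-\beta)\Gamma_k+\beta g_k(a_k).\tag{2}$$

**Theorem 2:** Let $w\ge2$ and $\tau$ be integers, and assume the following.

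**A1** The gradient $g$ is $L$-Lipschitz, with $\gamma^2\le2L\varepsilon$. Each $g_k$ is $L_k$-Lipschitz, and any $w$ consecutive $L_k$ have sum at most $wL$.

**A2** For all $j$, all $a$ and all $0\le i\le w$,

$$\Big\|\sum_{k=j}^{j+i-1}(g_k-g)(a)\Big\|\le\theta wG(a),\quad \Big|\sum_{k=j}^{j+i-1}(\phi_k-J)(a)\Big|\le\theta wV(a),\quad \sum_{k=j}^{j+w-1}\|g_k(a)\|^2\le w^2G(a)^2 .$$

**A3** The step sizes satisfy $0<\alpha,\beta\le1/w$, $\ 0<\mu\le\theta/(L\tau)$ and

$$\tau\min\{\alpha,\beta\}\ge\Lambda:=\log\frac{1+|J^*|/\varepsilon}{\theta}.$$

Then $\tau\ge w$ and $\nu:=\mu wL\le\theta$. For $j\ge k_0$ and $a=a_j$, the solution of (2) has these properties.

1. For $0\le i\le w$, $\ \|a_{j+i}-a+\mu i\,g(a)\|\le3\theta\mu wG(a)$ and $\|a_{j+i}-a\|\le2\mu wG(a)$.
2. If $\|b-a\|\le2\mu wG(a)$, then $\|g(b)-g(a)\|\le2\nu G(a)$ and $|h(b)-h(a)|\le9\nu V(a)$.
3. $h(a_{j+w})\le h(a)-\mu w\big[(1-10\theta)\|g(a)\|^2-10\theta\gamma^2\big]$.
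4. If $k\ge k_0$ and $|k-j|\le2\tau$, then $\|g(a_k)-g(a)\|\le7\theta G(a)$.
5. If $j\ge k_0+\tau$, then $|\Phi_j-J(a)|\le250\theta V(a)$ and $\|\Gamma_j-g(a)\|\le250\theta G(a)$.

The proof is in the appendix. Assumption A2 is a one-scale form of the uniform averaging assumed in [3]. Related conditions on partial sums of gradient errors are used to study the order of examples in SGD [8], [10].

## III. THE HCGD ALGORITHM

We use the algorithm of [3] unchanged. Let $Z_1,Z_2,\dots$ be independent draws from a distribution $D_a$. There are $N\ge2$ members, started from $Z_1,\dots,Z_N$ and updated by (2). The first *test* takes place at time $\tau$, and each test proceeds as follows.

1. Select the member $\hat n$ with the least $\Phi$, breaking ties by index.
2. Restart every other member with $\|\Gamma\|\le\gamma$ from the next unused $Z_i$, setting its $\Phi$ and $\Gamma$ to zero.
3. Hold the next test $\tau$ steps later if there was a restart, and one step later otherwise.

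The output $\hat a_k$ is the position of the most recently selected member, initially the first. The convergence time is

$$\hat k=\inf\{j:\hat a_k\in S_{(1+\eta)\varepsilon}\text{ for all }k\ge j\}.$$

The descent from $Z_i$ is called *run $i$*. It is *alive* from its launch time $k_i$ up to, but excluding, the time it is restarted. Let $c(l)$ be the first test strictly after time $l$. Then $c(l)\le l+\tau$, the runs examined at $c(l)$ are those alive at $l$, and each is at least $\tau$ steps old when examined.

In the *bias corrected* variant, each $\Phi$ is divided by $1-(1-\alpha)^{\text{age}}$ for the comparison in step 1, a device taken from [7].

## IV. CONVERGENCE ANALYSIS

**Assumptions:**

**B1** $h\le\Delta$ on the support of $D_a$.

**B2** $F_{(1+\eta)\gamma}$ does not meet $S_{(1+\eta)\varepsilon}\setminus S_\varepsilon$.

**B3** There is a Borel set $A^\circ$ of good points with $D_a(A^\circ)\ge\sigma$, where $\sigma\in(0,1)$.

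Assumption B2 asks for one thin band of cost levels without flat points. Plateaus, degenerate saddles and infinitely many minima are all allowed. Put

$$T(z)=\frac{2h(z)}{\mu\gamma^2}+3\tau,\qquad T_\Delta=\frac{2\Delta}{\mu\gamma^2}+3\tau,\qquad \hat s=\min\{i:Z_i\in A^\circ\}.$$

**Theorem 3:** Under A1–A3 and B1–B3, HCGD has the following properties.

**R1.** With probability one,
$$\hat k\le\frac1{N-1}\sum_{i<\hat s}T(Z_i)+T(Z_{\hat s})<\infty .$$

**R2.** For all $k\ge T_\Delta$,
$$\Pr\{\hat k>k\}\le(1-\sigma)^{(N-1)(k/T_\Delta-1)} .$$

**R3.** For $Z\sim D_a$,
$$\mathbb E\hat k\le\frac{\mathbb E[T(Z)\mathbf 1_{Z\notin A^\circ}]}{(N-1)\sigma}+\mathbb E[T(Z)\mid Z\in A^\circ]\le\frac{\mathbb E\,T(Z)}{\sigma}.$$

For the bias corrected variant the same holds with $\Lambda=\log(1/\theta)$ in A3.

One admissible choice of parameters, which needs neither $\sigma$ nor $\Delta$, is

$$\alpha=\beta=1/w,\qquad\tau=\lceil w\Lambda\rceil,\qquad\mu=\theta/(L\tau).\tag{3}$$

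It gives $T_\Delta=\tau\big(3+2L\Delta/(\theta\gamma^2)\big)$.

For the converse, an *online algorithm* is any randomised procedure which at each time $k$ chooses $N$ points and an output $\hat a_k$, and then receives the values and gradients of $\phi_k$ at those points. It has unlimited memory, and it knows $D_a$ and the constants in the assumptions. Let $\mathcal P$ be the class of problems, of any dimension, satisfying A1, A2 and B1–B3 with given constants.

**Theorem 4:** There is an absolute constant $c_0$ with the following property. Suppose $\varepsilon\ge c_0\gamma^2/L$ and $\Delta\ge16\varepsilon$, and let $K_0=\theta wL\Delta/(4c_0\gamma^2)$. Every online algorithm satisfies

$$\sup_{\mathcal P}\Pr\{\hat a_k\notin S_{(1+\eta)\varepsilon}\}\ge\begin{cases}1,&k<K_0,\\ (1-\sigma)^{Nk/K_0},&k\ge K_0.\end{cases}$$

Take $\sigma\le\frac12$ and $\delta\in(0,1)$ in this regime. By Theorems 3 and 4, the least $k$ for which some algorithm guarantees $\Pr\{\hat k>k\}\le\delta$ on $\mathcal P$ equals (1), up to factors depending only on $\eta$. With the parameters (3), bias corrected HCGD attains this order. So does the original HCGD when $|J^*|\le\varepsilon$, which includes the problems used for Theorem 4. In general it loses at most the factor $\Lambda$.

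We now return to the setting of [3]. Suppose that $\phi_k$ and $g_k$ are bounded and Lipschitz on $\mathbb R^m$, uniformly in $k$. (In [3] these bounds are posed on a compact domain which the iterates are taken not to leave.) Suppose that the averages of $\phi_k$ converge to $J$ uniformly in the parameter and the starting time. As in the analysis in [3], let the global minimiser $a^*$ be an isolated critical point, let $S_r$ shrink to $\{a^*\}$ as $r\downarrow0$, and let the basin $A^*$ of $a^*$ have positive probability.

Fix $\varepsilon_0>0$ such that $S_{\varepsilon_0}$ is compact and contains no other critical point, and define:

- $e_\gamma$, the maximum of $h$ on $F_\gamma\cap S_{\varepsilon_0}$;
- $A_\gamma$, the set of points whose trajectory under $\dot y=-g(y)$ avoids $F_\gamma\setminus S_{\varepsilon_0}$, and $\sigma_\gamma=D_a(A_\gamma)$;
- $t(z)$, the total time that the trajectory from $z$ spends in $\{\|g\|\ge\gamma\}$.

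By compactness, $e_\gamma\to0$ and $A_\gamma\uparrow A^*$ as $\gamma\downarrow0$. Let $t^*$ and $t^{loc}$ be the conditional means of $t(Z)$ on $A_\gamma$ and on its complement.

**Corollary 5:** Fix $\gamma$ with $e_\gamma<\varepsilon_0$ and $\sigma_\gamma>0$, and define $\hat k$ using any target $S_r$ with $r>e_\gamma$. Let $\alpha,\beta\to0$, $\ \tau\min\{\alpha,\beta\}\to\infty$ and $\mu\tau\to0$. Then for each $\sigma\in(0,\sigma_\gamma)$ the bound R2 eventually holds, and

$$\limsup\mu\,\mathbb E\hat k\le\frac{1-\sigma_\gamma}{(N-1)\sigma_\gamma}\,t^{loc}+t^* .\tag{4}$$

The target in [3] corresponds to $r=e_{(1+3\gamma)\gamma}>e_\gamma$, and (4) has the form of the upper estimate sought there with the slack removed. The limit is available whenever $\mu=o(\min\{\alpha,\beta\})$, which is Assumption C6 of [3]. Unlike [3], we bound $\mu\tau$ from above.

Uniform averaging generally fails for independent random inputs. The result nevertheless persists over horizons exponential in $w$.

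**Corollary 6:** Let the $x_k$ be i.i.d. and independent of the $Z_i$, with $J=\mathbb E\phi_k$. Assume A1 almost surely, A3 and B1–B3. In place of A2 assume $\|g_k-g\|\le BG$ and $|\phi_k-J|\le BV$ everywhere, and $w\ge(1+B)^2$. For $T_\Delta\le k\le\bar k$, the probability that $\hat a_j\notin S_{(1+\eta)\varepsilon}$ for some $j\in[k,\bar k]$ is at most

$$(1-\sigma)^{(N-1)(k/T_\Delta-1)}+8N(\bar k+\tau+1)\,e^{-\theta^2w/(2B^2)} .$$

Both corollaries are proved in the appendix.

## V. AN ENERGY BUDGET FOR THE CONGREGATION

Throughout this section the assumptions of Theorem 3 hold. Suppose a run is examined at a test $c$, and $j\in[c-2\tau,c]$ is no earlier than its launch. Parts 4 and 5 of Theorem 2 give $\|\Gamma_c-g(a_j)\|\le260\theta G(a_j)$. Consequently

$$\|\Gamma_c\|>\gamma\ \Longrightarrow\ \|g(a_j)\|\ge(1-520\theta)\gamma,\tag{5}$$

$$\|\Gamma_c\|\le\gamma\ \Longrightarrow\ \|g(a_j)\|\le(1+\eta)\gamma.\tag{6}$$

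The first lemma closes the gap in [3] without tracking any trajectory. A member that is neither selected nor restarted must be losing cost, and the total cost available is essentially that supplied by the restarts.

**Lemma 7:** If $R$ runs are launched before time $k$, then $(N-1)k\le\sum_{i\le R}T(Z_i)$.

*Proof:* Call a pair $(i,l)$ with $l<k$ *active* if run $i$ is alive at $l$ and is neither selected nor restarted at $c(l)$. For each $l$ one run is selected at $c(l)$. Each run is restarted at $c(l)$ for at most $\tau$ values of $l$. Thus

$$\#\{\text{active pairs}\}\ge(N-1)k-R\tau.\tag{7}$$

Cut the life of each run before time $k$ into consecutive windows of $w$ steps, discarding a final incomplete window. There are at most $Nk/w$ complete windows. If $W$ of them contain an active pair, then (7) and $w\le\tau$ give $wW\ge(N-1)k-2R\tau$.

By (5), each of these $W$ windows begins at a point where $(1-10\theta)\|g\|^2\ge0.9\gamma^2$. Sum part 3 of Theorem 2 over all complete windows. Since $h\ge0$,

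$$\sum_{i\le R}\frac{h(Z_i)}{\mu\gamma^2}\ge0.9\,wW-10\theta Nk\ge0.8(N-1)k-1.8R\tau .$$

Rearranging gives the claim. ∎

**Lemma 8:** A run launched from a good point $z$ is alive and in $S_\varepsilon$ at some time within $2h(z)/(\mu\gamma^2)$ steps of its launch.

*Proof:* Let $b_i$ be the solution of (2) after $iw$ steps, and let $I\le\infty$ be the first index with $b_I\in S_\varepsilon$. Join consecutive $b_i$ by segments, each traversed in time $\mu w$.

Suppose $i<I$ and the polygon up to $b_i$ is an $\eta$-path. Since $z$ is good, $\|g(b_i)\|>(1+\eta)\gamma$, so $G(b_i)\le2\|g(b_i)\|$. On the next segment, parts 1 and 2 of Theorem 2 give

$$\|\dot y+g(y)\|\le10\theta\|g(b_i)\|,\qquad\|g(y)\|\ge(1-4\theta)\|g(b_i)\| .$$

The longer polygon is therefore an $\eta$-path too. By induction $\|g(b_i)\|>(1+\eta)\gamma$ for all $i<I$.

By (6), the run is not restarted up to and including its arrival at $b_I$. By part 3, each of these windows lowers $h$ by at least $\mu w\gamma^2/2$. Hence $Iw\le2h(z)/(\mu\gamma^2)$. ∎

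The next lemma is a quantitative form of the argument for result R1 of [3].

**Lemma 9:** If a run alive at time $j$ is then in $S_\varepsilon$, we have $\hat k\le j+\tau$.

*Proof:* On $S_{(1+\eta)\varepsilon}$ we have $V\le2.5\varepsilon$. This has two consequences.

(i) Let $\varepsilon\le u\le(1+\eta/2)\varepsilon$. A run which once has $h\le u$ has $h\le u+50\theta\varepsilon$ thereafter. To see this, cut its future into windows of $w$ steps. Within a window starting in $S_{(1+\eta)\varepsilon}$, the cost changes by at most $25\theta\varepsilon$. A window starting in $S_{(1+\eta)\varepsilon}\setminus S_\varepsilon$ ends lower than it began, by B2 and part 3. By induction every window starts with $h\le u+25\theta\varepsilon$, and (i) follows.

(ii) If some member is at $a\in S_{(1+\eta)\varepsilon}$ at a test, then the selected point $\hat a$ satisfies $h(\hat a)\le h(a)+1300\theta\varepsilon$. Indeed, part 5 gives $(1-250\theta)V(\hat a)\le(1+250\theta)V(a)$.

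Call a run *anchored* once it has had $h\le(1+1300\theta)\varepsilon$. By (i), anchored runs have $h\le(1+1350\theta)\varepsilon$. If one is restarted, then (6) and B2 show that it was in $S_\varepsilon$ at that test. By (ii) the selected run, which survives, is then anchored. So an anchored run is alive at all times from $j$ on.

By (ii), the run selected at any later test has $h\le(1+2650\theta)\varepsilon$. By (i), it has $h\le(1+2700\theta)\varepsilon\le(1+\eta)\varepsilon$ until the following test. Thus $\hat k\le c(j)\le j+\tau$. ∎

*Proof of Theorem 3:* By Lemma 7, infinitely many runs are launched. Taking $k=k_{\hat s}$ there gives $(N-1)k_{\hat s}\le\sum_{i<\hat s}T(Z_i)$. Lemmas 8 and 9 give $\hat k\le k_{\hat s}+T(Z_{\hat s})$. This proves R1.

In particular $\hat k\le T_\Delta\big(1+(\hat s-1)/(N-1)\big)$. Since $\Pr\{\hat s-1>x\}\le(1-\sigma)^x$ for real $x\ge0$, R2 follows.

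Independence gives $\mathbb E\sum_{i<\hat s}T(Z_i)=\mathbb E[T(Z)\mathbf 1_{Z\notin A^\circ}]/D_a(A^\circ)$. Also $Z_{\hat s}$ has the law of $Z$ conditioned on $A^\circ$. This proves R3.

The cost estimate entered only through part 5 of Theorem 2, which the appendix also proves for the bias corrected variant. ∎

## VI. COMPARISON WITH CGD ALGORITHM

At the end of each epoch of $K$ steps, CGD keeps the member with the least weighted average cost over the epoch and restarts the rest. The comparison in [3] rests on approximate formulae for the expected work. Because R3 involves only the mean initial cost, it yields a separation between the actual convergence times.

**Proposition 10:** Let $N=2$. There is a one dimensional cost such that, for every $\sigma\le\frac14$ and a suitable $D_a$, HCGD under A3 has $\mathbb E\hat k\le41/(\mu\sigma)$. With the same $\mu$, CGD has $\mathbb E\hat k\ge1/(2\mu\sigma^2)$ for every $K$.

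*Proof:* Take $\phi_k=J$ with $J(0)=0$. Let $J'$ equal $0$ on $(-\infty,-4]$, $-1$ on $[-3,-1]$ and $1$ on $[1,\infty)$, interpolating linearly in between. Thus $J=3$ on the plateau $(-\infty,-4]$. Let $D_a$ spread mass $1-\sigma$ uniformly on $[-6,-5]$ and mass $\sigma$ uniformly on $A^\circ=[\sigma^{-1}+4,\sigma^{-1}+5]$.

The assumptions hold with $w=2$, $L=\varepsilon=1$ and $\gamma=\eta=\frac12$. Since $\mathbb Eh(Z)\le5$, R3 gives the first claim.

If $\mu K\le1/\sigma$, a CGD member started in $A^\circ$ has cost at least $3.5$ throughout its first epoch, and loses to a member on the plateau. With positive probability both initial members are on the plateau, and then $\hat k=\infty$.

If $\mu K>1/\sigma$, no member starts in $A^\circ$ before time $(\hat s-2)K$. Hence $\mathbb E\hat k\ge(\sigma^{-1}-2)K\ge1/(2\mu\sigma^2)$. ∎

## VII. A LOWER BOUND FOR ALL ONLINE ALGORITHMS

We construct a cost with many wells, where a long descent is needed to learn whether any given well is deep. Each well contains a variant of the chain function of Carmon, Duchi, Hinder and Sidford [4], hidden by a random rotation as in [4], [12]. Chains with a gradient domination property also appear in [13], and slowing a chain by revealing information intermittently is an idea used in [1].

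Define

$$q(s)=\tfrac14\int_{-\infty}^s(2-|t|)_+\,dt,\qquad\psi(s)=q(8s-6),\qquad\omega(s)=\tfrac18(-1-s)_+^2 .$$

Then $0\le q\le1$, while $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Also $q'-\omega'\ge\frac14$ on $(-\infty,1]$.

Let $U$ be an $m\times2P$ matrix with orthonormal columns $U_j$. Write $u=U^\top x$ and $u_0=1$, and set

$$H(x)=\sum_{j=1}^{2P}\big[1-\psi(u_{j-1})q(u_j)+\omega(u_j)\big]+\tfrac12\big(\|x\|-32\sqrt P\big)_+^2 .\tag{8}$$

**Lemma 11:** The gradient of $H$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$. Moreover $\min H=0$, and $H\le2P$ on the unit ball. Wherever $H\le8P$,

$$\|x\|\le36\sqrt P,\qquad\|\nabla H\|^2\ge\min\{1/64,\ H/4\}.$$

*Proof:* Each summand is a fixed function, with Lipschitz gradient, of at most two consecutive coordinates. The last term is half the squared distance to a ball. This gives $\ell_0$. All terms are nonnegative and vanish at $x=2\sum_jU_j$. On the unit ball each summand is at most one and the last term vanishes.

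Suppose $H(x)\le8P$ and put $d=(\|x\|-32\sqrt P)_+$. Then $d\le4\sqrt P$. The last term of (8) has gradient $\lambda x$, where $\lambda\|x\|=d$ and $0\le\lambda\le d/(32\sqrt P)\le\frac18$.

If some $u_j<1$, take the first such $j$. Then $\psi(u_{j-1})=1$. Since $\psi'$ and $q$ are nonnegative,

$$\langle U_j,\nabla H\rangle\le-q'(u_j)+\omega'(u_j)+\lambda u_j\le-\tfrac18 .$$

Otherwise put $v_j=(2-u_j)_+$. Then $H=\|v\|^2/8+d^2/2$ and $\nabla H=-Uv/4+\lambda x$. Since $\langle Uv,x\rangle=\sum_jv_ju_j\le2\sqrt{2P}\,\|v\|$,

$$\|\nabla H\|^2\ge\frac{\|v\|^2}{16}+d^2-\frac{d\|v\|}{16}\ge\frac78\Big(\frac{\|v\|^2}{16}+d^2\Big)\ge\frac H4 .\qquad∎$$

*Proof of Theorem 4:*

**The wells.** Let $\chi_1(0)=0$, with $\chi_1'$ equal to $1$ on $[0,4P]$, equal to $0$ on $[8P,\infty)$, and linear in between. Put

$$\chi_0(s)=\chi_1(s)+\frac{(P-s)_+^2}{2P}.$$

Then $\chi_0\ge P/2$, the two functions agree on $[P,\infty)$, and both equal $6P$ on $[8P,\infty)$. Both satisfy $0\le\chi'\le1$ and $|\chi''|\le1/P$ almost everywhere. Since $\|\nabla H\|^2\le2\ell_0H$, both compositions $\chi\circ H$ have $\ell$-Lipschitz gradient with $\ell=17\ell_0$.

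Fix centres $c_1,\dots,c_M$ at mutual distances at least $100\sqrt P$. *Well $i$* is the ball of radius $40\sqrt P$ about $c_i$. Give it a matrix $U^i$, defining $H_i$ by (8), and a label $\xi_i\in\{0,1\}$. Define $\tilde J(x)=\chi_{\xi_i}(H_i(x-c_i))$ in well $i$, and $\tilde J=6P$ outside the wells. By Lemma 11 the pieces join, and $\nabla\tilde J$ is $\ell$-Lipschitz.

Set $c_0=512\ell$ and

$$\kappa=\frac{c_0\gamma^2}{L},\qquad\rho=\frac{\kappa}{16\gamma},\qquad P=\Big\lfloor\frac{\Delta}{2\kappa}\Big\rfloor,\qquad J(a)=\kappa\tilde J(a/\rho).$$

Then $g$ is $L/2$-Lipschitz, $\kappa\le\varepsilon$, and $\kappa P/2\ge\Delta/8\ge2\varepsilon$. We work in the coordinates $x=a/\rho$ from now on. In these coordinates let $D_a$ be uniform on the union of the unit balls about the centres.

**The assumptions.** Suppose at least $\sigma M$ labels equal $1$. Then $J^*=0$, and B1 holds because $2\kappa P\le\Delta$.

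In a well with label $1$, we have $\tilde J=H_i(\cdot-c_i)$ near any point where $\tilde J\le2P$. If such a point lies in $F_{(1+\eta)\gamma}$, then $\|\nabla H_i\|\le3/32$ there. Lemma 11 gives $H_i<1$, so the point lies in $S_\varepsilon$.

Every point of $S_{(1+\eta)\varepsilon}$ has $\tilde J<P/2$, and so lies in a well with label $1$. This proves B2. An $\eta$-path from the unit ball of such a well keeps $\tilde J\le2P$ and cannot leave the well. This proves B3.

Let $p=\lceil\theta w\rceil$, so that $p\le w/2$. Take $\phi_k=pJ$ when $p$ divides $k+1$, and $\phi_k=0$ otherwise. Any sum of consecutive terms $\phi_k-J$ is a multiple of $J$ with coefficient at most $p-1\le\theta w$ in absolute value. Also $\lceil w/p\rceil p\le2w$ and $\lceil w/p\rceil p^2\le w^2$. Thus A1 and A2 hold.

**A simulated experiment.** Fix $\sigma'\in(\sigma,1)$. Choose all matrices and labels independently, the matrices uniformly and the labels with $\Pr\{\xi_i=1\}=\sigma'$. Only $t=\lfloor k/p\rfloor$ rounds of queries before time $k$ carry information. Regard $\hat a_k$ as a single query in one further round.

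Let $H_i^{[j]}$ be $H_i$ with the coordinates $u_l$, $l>j$, replaced by zero in the sum in (8). Run the algorithm against the following oracle, scaled as above. In the $j$th round that visits well $i$, queries in that well are answered using $\chi_0\circ H_i^{[j]}$. Queries outside the wells are answered using the constant $6P$. This experiment is independent of the labels.

Let $E$ be the event that, for some $i$ and $j$, a query $x$ in the $j$th round visiting well $i$ lies in that well and has $|\langle U^i_l,x-c_i\rangle|\ge\frac12$ for some $l\ge j$.

Fix $i$ and $j\le2P$. Condition on the algorithm's randomness, the other matrices, and the first $j-1$ columns of $U^i$. This determines the queries of that round, if it occurs. Each remaining column is uniform on the unit sphere of a subspace of dimension at least $m-2P$. Chebyshev's inequality and a union bound give

$$\Pr(E)\le MN(2P)^2\,\frac{6400P}{m-2P}.\tag{9}$$

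**Agreement with the true problem.** Outside $E$, near each query in the $j$th round visiting well $i$, the summands of (8) with index above $j$ all equal one. This holds for both $H_i$ and $H_i^{[j]}$, so these functions agree near the query. If $j\le P$, they are also at least $P$ there, and the answer is correct for either label.

Call a well *opened* if more than $P$ rounds visit it. If $t<P$, no well is opened. Otherwise the number opened is at most

$$\frac{Nt+1}{P+1}\le\frac{Nt}{P}\le\frac{Nk}{pP}.$$

Suppose $E$ fails and all opened wells have label $0$. Then every simulated answer is the true answer, so the simulated and true executions coincide. In particular $J(\hat a_k)\ge\kappa P/2>(1+\eta)\varepsilon$.

The opened wells are independent of the labels, and $pP\ge K_0$. Hence they all have label $0$ with probability at least $(1-\sigma')^{Nk/K_0}$, and with probability one if $k<K_0$. Subtracting $\Pr(E)$ and the probability that fewer than $\sigma M$ labels equal $1$ gives a lower bound on the supremum over $\mathcal P$. Let $m\to\infty$ in (9), then $M\to\infty$, and finally $\sigma'\downarrow\sigma$. ∎

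## VIII. CONCLUSIONS

HCGD converges almost surely with constant step sizes. After bias correction its guarantee is optimal on $\mathcal P$ simultaneously in $w$, $L$, $\Delta$, $\gamma$, $\sigma$, $N$ and the confidence level.

The numerical constants have not been optimised. The lower bound is a worst case statement in high dimension, and its factor $w$ uses the fact that A1 bounds the Lipschitz constants only on average. We do not claim it in fixed dimension or for the smaller class with every $L_k\le L$. Nor do we prove the problem-specific lower estimate on $\mathbb E\hat k$ stated in [3].

## APPENDIX

### I. PROOF OF THEOREM 2

Since $\Lambda\ge1$, A3 gives $\tau\ge w$ and $\nu\le\theta w/\tau\le\theta w\min\{\alpha,\beta\}\le\theta$. Smoothness gives $\|g\|^2\le2Lh$, so

$$G^2\le4LV.\tag{10}$$

Below, $G$ and $V$ without arguments are evaluated at $a=a_j$.

**Parts 1–3.** Let $d=\max_{i\le w}\|a_{j+i}-a\|$ and $E_i=\sum_{k=j}^{j+i-1}(g_k(a_k)-g(a))$. Then $a_{j+i}-a=-\mu i\,g(a)-\mu E_i$. By A1 and A2, $\|E_i\|\le\theta wG+wLd$. Hence $d\le(1+\theta)\mu wG+\nu d$, so $d\le2\mu wG$ and

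$$\|E_i\|\le3\theta wG.\tag{11}$$

This is part 1. In part 2 the gradient bound is immediate, and (10) gives

$$|h(b)-h(a)|\le2(1+\nu)\mu wG^2\le9\nu V.$$

Smoothness and part 1 give

$$h(a_{j+w})\le h(a)-\mu w\|g(a)\|^2+(3\theta+2\nu)\mu wG^2 .$$

Part 3 follows from $G^2\le2\|g(a)\|^2+2\gamma^2$.

**Part 4.** If $k\ge k_0$ and $|k-j|\le iw$, chaining part 2 over at most $i$ windows gives

$$\begin{aligned}G(a_k)&\le e^{3\nu i}G,&\qquad\|g(a_k)-g(a)\|&\le2\nu i\,e^{3\nu i}G,\\ V(a_k)&\le e^{10\nu i}V,&\qquad|h(a_k)-h(a)|&\le9\nu i\,e^{10\nu i}V.\end{aligned}\tag{12}$$

For $i=\lceil2\tau/w\rceil$ we have $\nu i\le3\theta$, which gives part 4.

**Part 5.** We first bound the cost accumulated over a window. Expanding $\|a_{k+1}-a\|^2$ and summing gives, for $i\le w$,

$$\sum_{k=j}^{j+i-1}\langle g_k(a_k),a_k-a\rangle=\frac\mu2\sum_{k=j}^{j+i-1}\|g_k(a_k)\|^2-\frac{\|a_{j+i}-a\|^2}{2\mu}.$$

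By A1 and A2, $(\sum\|g_k(a_k)\|^2)^{1/2}\le wG+wLd\le2wG$. The right side is therefore a difference of two numbers in $[0,2\mu w^2G^2]$, and by (10) its absolute value is at most $8\nu wV$. The left side differs from $\sum(\phi_k(a_k)-\phi_k(a))$ by at most $wLd^2/2\le8\nu^2wV$. With A2 we obtain

$$\Big|\sum_{k=j}^{j+i-1}\big(\phi_k(a_k)-J(a_j)\big)\Big|\le10\theta wV(a_j)\qquad(j\ge k_0,\ i\le w).\tag{13}$$

Now let $j\ge k_0+\tau$, and write

$$\Phi_j-J(a)=Q-(1-\alpha)^{j-k_0}J(a),\qquad Q=\sum_{k=k_0}^{j-1}\alpha(1-\alpha)^{j-1-k}\big(\phi_k(a_k)-J(a)\big).$$

Put $s=\alpha w\le1$. Split $Q$ into the blocks $[\max\{k_0,j-iw\},\,j-(i-1)w)$, for $i\ge1$. In block $i$ the weights are increasing and at most $\alpha e^{-s(i-1)}$.

In each block, add and subtract the value of $J$ at its first point. Summation by parts bounds a sum with increasing positive weights by twice the largest weight times the largest absolute partial sum. Using (13), (12) and $\nu\le\theta s$, we get

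$$|Q|\le\theta V\sum_{i\ge1}s\,e^{1-si/2}(20+9si)\le76e\,\theta V\le207\theta V.$$

Here we used $\sum_{i\ge1}se^{-si/2}\le2$ and $\sum_{i\ge1}s^2ie^{-si/2}\le4$.

By A3, $(1-\alpha)^{j-k_0}|J(a)|\le\theta V$. This proves the bound on $\Phi_j$. The same computation with (11) in place of (13) gives

$$\|\Gamma_j-g(a)\|\le20e\,\theta G+(1-\beta)^{\tau}\|g(a)\|\le250\theta G.$$

The bias corrected estimate has error exactly $Q/(1-(1-\alpha)^{j-k_0})$. This is at most $250\theta V$ in absolute value as soon as $\alpha\tau\ge\log(1/\theta)$. The gradient bound needs only $\beta\tau\ge\log(1/\theta)$. ∎

### II. PROOFS OF THE COROLLARIES

*Proof of Corollary 5:* Fix $\varepsilon$ with $e_\gamma<\varepsilon<\min\{r,\varepsilon_0\}$, and a common Lipschitz constant $L\ge\gamma^2/(2\varepsilon)$ for the $g_k$. As a uniform limit of averages, $J$ is bounded and has $L$-Lipschitz gradient. So A1 and B1 hold.

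Let $f=w^{-1}\sum(\phi_k-J)$, summed over at most $w$ consecutive indices. Uniform averaging gives $\sup|f|\to0$ as $w\to\infty$, uniformly over such sums. Since $\nabla f$ is $2L$-Lipschitz, $\|\nabla f\|^2\le8L\sup|f|$. The $g_k$ are bounded, so for each $\eta$ some $w$ satisfies A2. Assumption A3 then holds eventually.

On the compact set $\{\varepsilon\le h\le\varepsilon_0\}$ we have $\|g\|>\gamma$. Hence for small $\eta$, B2 holds and $(1+\eta)\varepsilon\le r$.

Let $A^\circ_\eta$ be the interior of the set of good points. These sets increase as $\eta\downarrow0$ and lie in $A_\gamma$. We claim that their union is $A_\gamma$. Points with $h<\varepsilon$ belong to all of them. From any other $z\in A_\gamma$, the trajectory reaches $\{h<\varepsilon\}$ in finite time without meeting $F_\gamma$. By Gronwall's inequality, for small $\eta$, all $\eta$-paths from points near $z$ avoid $F_{(1+\eta)\gamma}$ up to that time and lie in $S_\varepsilon$ afterwards. This proves the claim. Theorem 3 therefore applies with any $\sigma<\sigma_\gamma$.

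For (4), fix the sequence $(Z_i)$ and let $\hat s$ be its first index in $A_\gamma$. For small $\eta$ this is also its first index in $A^\circ_\eta$. By Lemma 7, $\mu k_{\hat s}$ stays bounded.

Since $\theta$ may be taken arbitrarily small, part 1 of Theorem 2 and Gronwall's inequality show that each descent, with time scaled by $\mu$, converges to its gradient trajectory uniformly on bounded intervals. By (5), active pairs have $\|g\|\ge(1-520\theta)\gamma$. Letting $\theta\downarrow0$ and using $\mu\tau\to0$ in (7) gives

$$\limsup\,(N-1)\mu k_{\hat s}\le\sum_{i<\hat s}t(Z_i).$$

The trajectory from $Z_{\hat s}$ is in $\{h<\varepsilon\}$ by time $t(Z_{\hat s})$. By the proof of Lemma 8, run $\hat s$ is not restarted before entering $S_\varepsilon$. Lemma 9 now gives

$$\limsup\mu\hat k\le\frac1{N-1}\sum_{i<\hat s}t(Z_i)+t(Z_{\hat s}).$$

By R1 for one fixed small $\eta$, the variables $\mu\hat k$ are eventually dominated by a constant multiple of a single geometric random variable. The reverse Fatou lemma yields (4). ∎

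*Proof of Corollary 6:* The third inequality of A2 holds because $w\ge(1+B)^2$. Up to time $\bar k$, Lemmas 7–9 use the other two only at pairs $(j,a)$ where $j\le\bar k+\tau$ and $a$ is a member's position at time $j$, just before or after a possible restart. There are at most $2N(\bar k+\tau+1)$ such pairs, and each position is independent of $x_j,x_{j+1},\dots$.

We use the inequality of Pinelis [11]. For independent mean zero vectors $Y_1,\dots,Y_w$ in a Hilbert space with $\|Y_k\|\le B$,

$$\Pr\Big\{\max_{i\le w}\Big\|\sum_{k\le i}Y_k\Big\|\ge x\Big\}\le2e^{-x^2/(2wB^2)}.$$

Apply it conditionally with $x=\theta w$ to $(g_k-g)(a)/G(a)$ and to $(\phi_k-J)(a)/V(a)$. A union bound shows that all the required inequalities hold except with the probability in the second term of the corollary.

Except with the probability in the first term, also $\hat s-1\le(N-1)(k/T_\Delta-1)$. On both events, Lemma 7 at time $\min\{k_{\hat s},\bar k\}$ gives $k_{\hat s}\le k-T_\Delta$. Lemmas 8 and 9 then place the output in $S_{(1+\eta)\varepsilon}$ throughout $[k,\bar k]$. ∎
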